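# Computational Thresholds for Counterfactual Estimation with Categorical Background Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When the hidden cause of a treatment response is categorical and the noise is additive, the factual distribution determines the counterfactuals, provided the classes stay distinguishable and vary continuously (De Brouwer, 2022). We determine how much of this guarantee can be obtained efficiently. We fix the class probabilities, the outcome dimension and a polyhedral family of separated class means, and suppose that a ReLU network gives the factual distribution exactly. A permutation group attached to the family then defines two thresholds $V_H\le V_G$ for the worst-case mean squared error. Up to arbitrarily small slack and a term that vanishes with the noise, error $V_G$ is attainable in polynomial time and error $V_H$ in the counting hierarchy. Under randomized reductions, any constant improvement is NP-hard at the first threshold and PSPACE-hard at the second. If the factual network has bounded depth and polynomial size and weights, $V_H$ is also the threshold for predictors of the same kind, unless $\mathsf{TC}^0=\mathsf{NC}^1$. For equally likely classes moving freely in two or more dimensions, $V_H$ is zero up to four classes. From five classes on, it equals the worst-case noiseless error of ignoring the factual outcome.

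## 1 Introduction

A counterfactual prediction uses a patient's response to one treatment to say how that patient would have responded to another. Observational data cannot settle this in general. De Brouwer [8] found a setting in which they can. If patients belong to finitely many hidden classes, the outcome at each treatment follows a mixture. One identifies the mixture at each point and follows its components continuously from the factual treatment to the new one. With additive noise, the counterfactual is identified exactly. This result motivates the CFQP architecture, which trains one neural network per class.

A natural strengthening would say that counterfactuals are about as easy to compute, or to represent by a network, as the factual distribution. We show how far such a strengthening can go. To remove every statistical difficulty, we grant the estimator an exact model of the factual distribution. What remains is to decide which component at the new treatment continues the observed one.

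The components may trade places as the treatment varies, and the possible exchanges form a group. An estimator that cannot work out the exchange can still average over the places where the patient's class might have gone. Under standard complexity assumptions, we prove that suitable averages of this kind are optimal in the noiseless case, and nearly so for small noise.

**Contributions**

- For each fixed polyhedral family, we locate the error at which noiseless counterfactual prediction becomes NP-hard and the error at which it becomes PSPACE-hard. Both lower bounds persist under Gaussian noise and need only one redundant head in the factual network.
- We show that the second threshold also governs networks of bounded depth and polynomial size and weights. This assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$, and we show that the assumption is necessary.
- We give one procedure that attains all the corresponding upper bounds.

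## 2 Background

### 2.1 Problem Setup

We use the additive Gaussian case of [8]. Covariates $X$ lie in $[0,1]^d$, the treatment $T$ lies in $[0,1]$, and the potential responses are

$$Y_t=\mu_Z(X,t)+\sigma U\in\mathbb R^m .$$

The class $Z\in[K]$ has positive rational probabilities $\omega_k$, and $U\sim\mathcal N(0,I_m)$. These two variables are independent of each other and of $(X,T)$. The tuple of means $\mu=(\mu_1,\dots,\mu_K)$ is continuous. The quantities $K,m,\omega$ and $\sigma\ge0$ are fixed throughout.

A predictor receives $(x,t,Y_t,t')$ and returns $\hat Y$. Its *error* at $(x,t,t')$ is $\mathbb E[\|\hat Y-Y_{t'}\|^2\mid X=x]$, the criterion used in the experiments of [8].

### 2.2 Exact Models of the Factual Distribution

**Definition 1 (Mixture network).** A mixture network is a ReLU network that maps $(x,t)$ to pairs $(\alpha_j,v_j)\in[0,1]\times\mathbb R^m$, called heads. It *represents* the model if, for all $(x,t)$,

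$$\sum_j\alpha_j\,\delta_{v_j}=\sum_k\omega_k\,\delta_{\mu_k(x,t)} .$$

In that case $\sum_j\alpha_j\mathcal N(v_j,\sigma^2I)$ is both the factual and the interventional distribution at $(x,t)$.

**Definition 2 (Shallow networks).** A sequence of ReLU networks indexed by $n$ is *shallow* if its depth is bounded and its size and weight magnitudes are $n^{O(1)}$.

The class $\mathsf{TC}^0$ consists of functions with threshold circuits of bounded depth and polynomial size. The class $\mathsf{NC}^1$ consists of functions with Boolean formulas of logarithmic depth. Both are non-uniform here, and the inclusion $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ is conjectured to be strict. The counting hierarchy is $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots\subseteq\mathsf{PSPACE}$.

### 2.3 Assumptions on the Class Means

Permutations act on tuples $a\in(\mathbb R^m)^K$ by $(ga)_k=a_{g^{-1}(k)}$.

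**Assumption 1 (Polyhedral family).** We fix a finite union $\mathcal A\subset(\mathbb R^m)^K$ of compact rational polytopes. It is invariant under permutations, and each of its tuples has distinct entries. The means $\mu(x,t)$ lie in a fixed connected component $\mathcal C$ of $\mathcal A$.

The family expresses prior knowledge about where the classes can be. Let $\Delta>0$ be the least distance between two entries of a tuple in $\mathcal A$. Let $Q\subset\mathbb R^m$ be a cube containing all entries, and let $D$ be its diameter. Noise enters our upper bounds through

$$\kappa_\sigma=4D^2\,\mathbb P(\sigma\|U\|>\Delta/4),$$

which is zero at $\sigma=0$ and decays exponentially in $\Delta^2/\sigma^2$.

**Definition 3 (Monodromy group and thresholds).** Let

$$G=\{g\in S_K:\ g\mathcal C=\mathcal C\ \text{ and }\ \omega_{g(k)}=\omega_k\text{ for all }k\}.$$

Let $H$ be the last term of the derived series of $G$. Thus $H$ is normal, $H=[H,H]$, and $G/H$ is solvable. Write $\langle a,b\rangle_\omega=\sum_k\omega_k\langle a_k,b_k\rangle$. For a subgroup $S\le G$, put

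$$\bar a^S=\frac1{|S|}\sum_{g\in S}ga,\qquad V_S=\max_{a\in\mathcal C}\|a-\bar a^S\|_\omega^2 .$$

So $V_S$ is the largest variance of the class means within the orbits of $S$. It vanishes only when $S$ is trivial. In particular, $V_H=0$ exactly when $G$ is solvable.

## 3 Methods

### 3.1 Thresholds for Counterfactual Prediction

In our first result, an algorithm receives a mixture network with rational weights written in binary. The network is promised to represent a model satisfying Assumption 1. The algorithm also receives rational $x,t,t'$ and may read polynomially many digits of $Y_t$. It *has error $r$* if its error is at most $r$ for every such network and every $(x,t,t')$.

**Result 3.1 (Thresholds for algorithms).** *Under Assumption 1, the following hold for every fixed $\varepsilon>0$.*

*(a) Error $V_G+\kappa_\sigma+\varepsilon$ is attainable in polynomial time. Error $V_H+\kappa_\sigma+\varepsilon$ is attainable in polynomial time with an oracle in $\mathsf{CH}$. Error $\kappa_\sigma+\varepsilon$ is attainable in polynomial space.*

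*(b) If a randomized polynomial-time algorithm has error $V_G-\varepsilon$, then $\mathsf{NP}=\mathsf{RP}$. This holds even if the guarantee covers only models whose means are piecewise linear with $O(1)$ pieces.*

*(c) Given an algorithm with error $V_H-\varepsilon$ as a subroutine, every problem in $\mathsf{PSPACE}$ can be decided in randomized polynomial time.*

*The instances in (b) and (c) have no covariates, $K+1$ heads, and $(t,t')=(0,1)$.*

**One redundant head.** The number $K+1$ is minimal. A representing network with $K$ heads must place one head on each mean. By continuity, its heads are then the functions $\mu_k$ in a fixed order, which is the representation that CFQP seeks. Part (b) at $\sigma=0$ therefore has a consequence for training. Whenever $G$ is nontrivial, converting an exact network with $K+1$ heads into one with $K$ heads is NP-hard under randomized reductions, even when the latter needs only $O(1)$ units.

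**Regularity.** The hard instances have exponentially steep means. This is necessary under Assumption 1, since otherwise one can follow the classes in polynomially many steps. Remark A.7 gives instances with a bounded Lipschitz constant in which the means instead come exponentially close. Our second result shows what remains hard when steepness is polynomial and separation is constant.

**Result 3.2 (Threshold for shallow networks).** *Consider sequences of models that satisfy Assumption 1, have $d=n$ covariates, and are represented by shallow mixture networks.*

*(a) For every such sequence and every $\varepsilon>0$, some shallow predictors have error at most $V_H+\kappa_\sigma+\varepsilon$ at every $(x,t,t')$.*

*(b) There is such a sequence, with $K+1$ heads and uniform $X$, for which the following holds if $\mathsf{TC}^0\ne\mathsf{NC}^1$. All shallow predictors $f_n$ satisfy*

$$\limsup_{n\to\infty}\ \mathbb E\|f_n(X,0,Y_0,1)-Y_1\|^2\ \ge\ V_H .$$

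*(c) If $\mathsf{TC}^0=\mathsf{NC}^1$, then (a) holds with $V_H$ replaced by $0$.*

The predictors in (b) may depend arbitrarily on the true model. The bound therefore applies whatever the training data, including paired counterfactual examples. Both results are proved in Appendix A.

### 3.2 Orbit Prediction

All the upper bounds use the following procedure. It depends on a normal subgroup $N$ of $G$ and a number of steps $J$.

**Decoding.** At each treatment $t_i=t+i(t'-t)/J$, evaluate the network. Recover a tuple $b_i\in\mathcal C$ that approximates the class means up to an unknown element of $G$.

**Matching.** Let $q_i\in G$ minimize $\max_k\|(b_{i-1}-q_ib_i)_k\|$.

**Multiplication.** Compute $q_1\cdots q_J$ in $G/N$ and choose a representative $r\in G$.

**Prediction.** For the factual outcome $y$, return $y+\Phi_N(y,b_0,rb_J)$, where

$$\Phi_N(y,a,b)=\sum_k\min\!\Big\{1,\Big[2-\frac{4\|y-a_k\|}{\Delta}\Big]_+\Big\}\,\big(\bar b^N_k-a_k\big).$$

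A larger $N$ makes the multiplication easier, at the price of averaging over larger orbits.

## 4 Related Work

The identifiability argument of [8] builds on results for nonparametric mixtures [3]. Aragam and Yang [4] study consistency for mixtures of regressions. Braun, Daoud and Peña [6] describe by a symmetry group the counterfactual maps that the data leave undetermined. In our setting the counterfactuals are determined, and the group measures the cost of finding them.

Complexity results for counterfactuals concern inference in a given structural model [14] or satisfiability of causal formulas [9, 21]. Emadi [10] measures the additional information needed to pass from interventions to counterfactuals. Here no additional information is needed. Bynum, Ranganath and Cho [25] propose an empirical notion of identifiability relative to a class of estimators. We know of no earlier matching approximation thresholds for identified counterfactuals.

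The group-theoretic tools are classical. Permuting points along commutators of loops is the idea of Arnold's proof of the Abel–Ruffini theorem [1]. The computational divide between solvable and nonsolvable groups is due to Barrington [5], with polynomial-space versions in [7, 16] and applications to transformers in [19]. The average-case step in Result 3.2(b) uses Kilian's randomization [17], and He et al. [15] prove closely related limits on the success of shallow circuits for group word problems. Our proof of Result 3.1 adapts list decoding [11, 18] and the pruning of self-reductions from bounded-query complexity [2, 12].

What we add is the realization of group words by exact mixture networks, the reductions from any constant improvement in counterfactual error, and the matching predictors.

## 5 Examples

Consider the family that imposes only boundedness and separation,

$$\mathcal A=\{a\in([-K,K]^m)^K:\ \|a_j-a_k\|_\infty\ge1\text{ for }j\ne k\}.$$

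Let $\mathcal C$ be the component containing $(\mathbf e_1,2\mathbf e_1,\dots,K\mathbf e_1)$, and take $\sigma=0$.

**Scalar outcomes.** If $m=1$, the means cannot change order. The group $G$ is trivial and both thresholds vanish.

**Equally likely classes.** If $m\ge2$, two neighbours can be exchanged by lifting one by $\mathbf e_2$, sliding both, and lowering it again. With equal probabilities we get $G=S_K$. Every entry of $\bar a^G$ is then the mean of the mixture. So $V_G$ is the worst-case error of the interventional predictor $\mathbb E[Y_{t'}\mid X=x]$, which ignores the factual outcome. The group $H$ is trivial for $K\le4$ and is the transitive group $A_K$ for $K\ge5$.

| | $2\le K\le4$ | $K\ge5$ |
|---|---|---|
| Optimal error with unlimited computation | $0$ | $0$ |
| Improving on $V_G$ by a constant | NP-hard, possible with a $\mathsf{CH}$ oracle | PSPACE-hard |
| Threshold in Result 3.2, if $\mathsf{TC}^0\ne\mathsf{NC}^1$ | $0$ | $V_G$ |

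**Unequal probabilities.** For $m\ge2$, the group $G$ permutes each set of equally likely classes. It is trivial if all probabilities differ. Five classes of one probability and two of another give $0<V_H<V_G$.

## 6 Conclusion

Categorical background variables make counterfactuals identifiable because the classes can be followed continuously. Following them has a computational cost, and the orbits of $G$ and $H$ determine how much accuracy is lost by avoiding it.

Our lower bounds are worst-case over models, rest on complexity assumptions, and require ties among the class probabilities. They are compatible with good performance when a fixed feature, such as colour, identifies each class. They show that a general guarantee of efficiency needs an assumption beyond identifiability and continuity. We have not treated non-additive noise, and for $\sigma>0$ our bounds leave a gap of $\kappa_\sigma$.

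## A Proofs of Results 3.1 and 3.2

We first analyse orbit prediction and derive the upper bounds. We then encode group words in response curves and use this encoding for the three lower bounds. Constants may depend on the family and on $\varepsilon$. The identity permutation is $e$.

### A.1 Decoding at a Fixed Point

Write $|a|=\max_k\|a_k\|$. For $a\in\mathcal C$ and distinct permutations $g,g'$, we have $|ga-g'a|\ge\Delta$.

Let $M(a)$ be the vector of moments of total degree at most $2K$ of $\sum_k\omega_k\delta_{a_k}$. The vector $M(\mu(x,t))$ is a polynomial of bounded degree in the outputs of any representing network.

**Lemma A.1.** *For $0<\tau<\Delta/6$ there is $\eta>0$ with the following properties.*

*(i) From an estimate within $\eta$ of $M(a)$, where $a\in\mathcal C$, one can select $b$ in a fixed finite subset of $\mathcal C$ such that $|b-ga|\le\tau$ for some $g\in G$.*

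*(ii) If $M$ stays within $\eta$ of its initial value along a continuous path in $\mathcal C$, the path stays within $\tau$ of its initial point.*

*Proof.* Suppose $a,b\in\mathcal C$ and $M(a)=M(b)$. The polynomial $\prod_k\|y-a_k\|^2$ has integral zero under both measures, so $b=ga$ for some permutation $g$. Integrating $\prod_{k\ne j}\|y-a_k\|^2$ shows that both measures give the same mass to $a_j$. Hence $g$ preserves $\omega$. The component $g\mathcal C$ contains $b$, so it equals $\mathcal C$. Thus $g\in G$.

By compactness, there is $\eta>0$ such that $\|M(a)-M(b)\|\le3\eta$ implies $\min_{g\in G}|b-ga|\le\tau$. For (i), fix finitely many rational tuples in $\mathcal C$ whose moments are $\eta$-dense in $M(\mathcal C)$, and select the one whose moments are nearest to the estimate. For (ii), let $a$ be the initial point. The path lies in the union of the disjoint closed $\tau$-balls around the tuples $ga$, so it stays in the ball around $a$. ∎

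The estimate in (i) needs only a constant number of bits. Decoding and matching are therefore finite tables.

### A.2 Error of Orbit Prediction

**Lemma A.2.** *Suppose that $M(\mu(x,\cdot))$ varies by at most $\eta$ on each of the $J$ steps. Then, uniformly in $y$, the output is within $O(\tau)$ of*

$$y+\Phi_N\big(y,\mu(x,t),\mu(x,t')\big).\tag{1}$$

*Its error is at most $V_N+\kappa_\sigma+O(\tau)$.*

*Proof.* By Lemma A.1, $|b_i-g_i\mu(x,t_i)|\le\tau$ for some $g_i\in G$, and consecutive tuples of means differ by at most $\tau$. Hence

$$|b_{i-1}-g_{i-1}g_i^{-1}b_i|\le3\tau .$$

Every other permutation gives distance at least $\Delta-3\tau>3\tau$. So $q_i=g_{i-1}g_i^{-1}$, and $r=hg_0g_J^{-1}$ for some $h\in N$.

Put $a=\mu(x,t)$ and $b=\mu(x,t')$. The tuples $b_0$ and $rb_J$ are within $\tau$ of $g_0a$ and $hg_0b$. Normality gives $\overline{hg_0b}^N=g_0\bar b^N$, so $\Phi_N(y,g_0a,hg_0b)=\Phi_N(y,a,b)$. Since $\Phi_N$ is Lipschitz, the first claim follows.

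If $\sigma\|U\|\le\Delta/4$, the prediction (1) differs from $Y_{t'}$ by exactly $\bar b^N_Z-b_Z$. Otherwise it differs by at most $2D$, because at most one term of $\Phi_N$ is nonzero. Taking expectations gives the second claim. ∎

### A.3 Group Products and Circuits

The next two lemmas collect known tools, with proofs in the forms that we need. The first is from [5, 7, 16].

**Lemma A.3.** *(i) In a fixed finite solvable group, the product of a word is computable in $\mathsf{TC}^0$. For an exponentially long word whose letters are computable in polynomial time, it is computable in polynomial time with a $\mathsf{CH}$ oracle.*

*(ii) There is a constant $c$ with the following property. For $h\in H$ and a formula $F$ of depth at most $n$ over binary AND and NOT, there is a word $W(F,h)$ over $H$ of length $2^{cn}$. Its product is $h$ if $F$ is true and $e$ otherwise. Each letter depends on at most one leaf and is found by following one path from the root.*

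*Proof.* (i) We compute all prefix products of $q_1,q_2,\dots$ by induction on the derived length. Let $A$ be the last nontrivial derived subgroup, which is abelian and normal. By induction we know a representative $r_i$ of the $i$th prefix modulo $A$, with $r_0=e$. Then $c_i=r_{i-1}q_ir_i^{-1}$ lies in $A$, and

$$q_1\cdots q_i=c_1\cdots c_i\,r_i .$$

The product in $A$ depends only on how often each element occurs. Each level of the induction thus costs one round of counting.

(ii) A leaf gives the letter $h$ if true and $e$ if false. For $\neg F$, append the constant letter $h$ to $W(F,h^{-1})$. For $F_1\wedge F_2$, write $h$ as a product of boundedly many commutators $uvu^{-1}v^{-1}$, using $H=[H,H]$. Replace each commutator by

$$W(F_1,u)\,W(F_2,v)\,W(F_1,u^{-1})\,W(F_2,v^{-1}).$$

Pad with identities so that each gate has $2^c$ blocks of equal length. Reading $c$ bits of an index at each level then locates its letter. ∎

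For the relation between networks and threshold circuits, see [13, 24]. Shifted copies are used to repair rounding in [20].

**Lemma A.4.** *(i) On inputs of polynomial magnitude, shallow networks can be evaluated to any inverse-polynomial accuracy in $\mathsf{TC}^0$, from $O(\log n)$ bits of each input.*

*(ii) Let $F_n:[0,1]^p\to[-D,D]$, and let $p$ and $L$ be polynomially bounded integers. Suppose that $\mathsf{TC}^0$ circuits $C_n$ on the grid of mesh $1/L$ satisfy $|C_n(z')-F_n(z)|\le\varepsilon$ whenever $\|z'-z\|_\infty\le1/L$. Then shallow networks approximate $F_n$ uniformly within $2\varepsilon$.*

*Proof.* (i) Each layer magnifies values and errors by a polynomial factor, so $O(\log n)$ bits suffice throughout. Operations on that many bits are tables of polynomial size, and threshold gates compute the sums.

(ii) Take $B=\lceil2Dp/\varepsilon\rceil$. For $0\le j<B$, round each coordinate $z_l$ to $\lfloor Lz_l+j/B\rfloor/L$. A piecewise linear function with polynomially many pieces and polynomial slopes computes each bit correctly unless $\operatorname{dist}(Lz_l+j/B,\mathbb Z)<1/(2B)$. For each $l$, this happens for at most one $j$.

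Two ReLUs simulate a threshold gate on Boolean inputs. Apply the simulated circuit to each rounding, clip to $[-D,D]$, and average. At most $p$ copies are corrupted, so the error is at most $\varepsilon+2Dp/B$. ∎

### A.4 Upper Bounds

**Result 3.1(a).** The network can be evaluated at rational points in polynomial time. The Lipschitz constant of $M\circ\mu$ is at most exponential in a polynomial of the input length. So Lemma A.2 applies with an exponential $J$, and $q_i$ is computable from $i$ in polynomial time.

For $N=G$ we take $r=e$ and need only $b_0$ and $b_J$. For $N=H$ we apply Lemma A.3(i) to $G/H$. For trivial $N$ we multiply the letters one at a time in polynomial space. Taking $\tau$ small gives the three bounds.

**Result 3.2(a) and (c).** Now $M\circ\mu$ has a polynomial Lipschitz constant, so $J$ is polynomial. By Lemmas A.4(i) and A.3(i), orbit prediction with $N=H$ runs in $\mathsf{TC}^0$ on any grid of inverse-polynomial mesh.

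Clipping $y$ to the cube $Q+[-\Delta,\Delta]^m$ leaves $\Phi_H$ unchanged. By Lemma A.1(ii), the function $\Phi_H(y,\mu(x,t),\mu(x,t'))$ changes by $O(\tau)$ when its inputs move by a sufficiently small inverse polynomial. After rescaling, Lemma A.4(ii) therefore approximates each of its coordinates uniformly within $O(\tau)$. Adding $y$ proves (a).

Products in $G$ belong to $\mathsf{NC}^1$, by a balanced tree. If $\mathsf{TC}^0=\mathsf{NC}^1$, the same argument works with trivial $N$, which proves (c). ∎

### A.5 Encoding Words in Response Curves

Fix $S\in\{G,H\}$ and a tuple $a^*\in\mathcal C$ attaining $V_S$. By convexity we may take a vertex of one of the polytopes, so $a^*$ is rational. Write $\bar a=\overline{a^*}^S$. For every tuple $\xi$,

$$\frac1{|S|}\sum_{g\in S}\|\xi-ga^*\|_\omega^2=\|\xi-\bar a\|_\omega^2+V_S.\tag{2}$$

**Loops.** Let $\theta^*$ be the state of $K+1$ heads in which head $k\le K$ is $(\omega_k,a^*_k)$ and the last head is $(0,0)$. We call a head of weight zero idle.

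The set $\mathcal C$ is a connected finite union of rational polytopes. For each $g\in S$, we can therefore choose a rational piecewise linear path $\beta_g:[0,1]\to\mathcal C$ that equals $a^*$ on $[0,\frac14]$ and $ga^*$ on $[\frac12,1]$. Let the first $K$ heads follow this path until time $\frac12$.

During $[\frac12,\frac34]$ we return the heads to $\theta^*$ without changing the measure they represent. The idle head can travel to any active head and take over its weight linearly, which exchanges their roles. Transpositions with the idle role generate all permutations of the $K+1$ roles. Finitely many such moves therefore restore the original roles, after which the idle head returns to $0$.

The resulting state is $\theta^*+\varphi_g(u)$, where $\varphi_g$ is rational, piecewise linear, and zero outside $(\frac14,\frac34)$. It represents $\beta_g(u)$ for every $u\in[0,1]$. Thus the heads return to their starting state while the classes are permuted by $g$. We take $\beta_e\equiv a^*$ and $\varphi_e\equiv0$.

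**Words.** For $w\in S^L$, put $P_0=e$ and $P_i=w_1\cdots w_i$. Define

$$\beta_w(s)=P_{i-1}\,\beta_{w_i}(s-i+1),\qquad s\in[i-1,i].$$

This is a continuous path in $\mathcal C$ from $a^*$ to $P_La^*$. Since $P_{i-1}$ preserves $\omega$, it does not affect the mixture. Hence $\beta_w(s)$ is represented by

$$\theta_w(s)=\theta^*+\sum_{i=1}^L\varphi_{w_i}(s-i+1).\tag{3}$$

The factual distribution at $s$ depends on a single letter, whereas the counterfactual from $0$ to $L$ depends on the whole product.

**Gates.** Let $R$ be an integer bounding all coordinates of all $\varphi_g$. For $\chi\in[0,1]$ and $|v|\le R$, put

$$\operatorname{gate}(\chi,v)=[v-R(1-\chi)]_+-[-v-R(1-\chi)]_+ .$$

This equals $v$ when $\chi=1$, and vanishes when $\chi=0$ or $v=0$. We apply it coordinatewise.

**Lemma A.5.** *Given a Boolean circuit that computes the letters of $w\in S^{2^n}$ from their indices, one can construct in polynomial time a network with $K+1$ heads that represents $\mu(t)=\beta_w(2^nt)$.*

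*Proof.* Put $s=2^nt$. Extract the bits of $\lfloor s\rfloor$ by successive comparison and subtraction, replacing each comparison by a linear ramp of half-width $\frac18$. When $\operatorname{dist}(s,\mathbb Z)\ge\frac18$, this gives the exact bits and fractional part $u$. Simulate the circuit to obtain the indicators of the current letter $w_i$. Let $v$ be $\sum_g\operatorname{gate}(\mathbb 1[w_i=g],\varphi_g(u))$, clipped to $[-R,R]$.

The function $2\operatorname{dist}(s,\mathbb Z)$ is the $(n+1)$-fold iterate of $t\mapsto\min(2t,2-2t)$, as in [22]. From it, compute $\chi\in[0,1]$ that equals $0$ at distance at most $\frac18$ and $1$ at distance at least $\frac14$. Output $\theta^*+\operatorname{gate}(\chi,v)$.

At distance at least $\frac14$, this equals (3). At distance between $\frac18$ and $\frac14$, the bits are correct and $v=0$. At smaller distance, $\chi=0$. In the last two cases the output is $\theta^*$, again in agreement with (3). ∎

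### A.6 Lower Bounds for Algorithms

Suppose that a subroutine has error $V_S-\varepsilon$. Run it on the network of Lemma A.5 with $(t,t')=(0,1)$ and $y=a^*_k+\sigma U$. Subtract $\sigma U$ from the answer and project onto $Q$, obtaining $\xi_k$. Doing this for each $k$ gives a random tuple $\xi$. Projection cannot increase the distance to a point of $Q$, so

$$\mathbb E\|\xi-Pa^*\|_\omega^2\le V_S-\varepsilon,\tag{4}$$

where $P$ is the product of the word. Sampling $U$ to polynomially many digits changes the bounded expectations below by an exponentially small amount, which we absorb into the estimation error.

Inequality (4) need not determine $P$, and the subroutine sees the circuit that describes the word. The next lemma extracts information from it nonetheless. For $\mathbf g=(g_0,\dots,g_n)\in S^{n+1}$ and $v\in\{0,1\}^n$, put

$$\psi_{\mathbf g}(v)=g_0\,g_1^{v_1}\cdots g_n^{v_n},\qquad C=\lceil64D^4/\varepsilon^2\rceil .$$

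**Lemma A.6.** *Let $u\in\{0,1\}^n$ be unknown. Suppose that, for every $\mathbf g$, we can construct in polynomial time a circuit describing a word with product $\psi_{\mathbf g}(u)$. Then any list containing $u$ can be reduced to at most $C$ vectors that still include $u$, with failure probability at most $\gamma$. The time and number of subroutine calls are polynomial in the input size, the list length and $\log(1/\gamma)$.*

*Proof.* Draw $\mathbf g$ uniformly and obtain $\xi$ from the corresponding word. Each $\psi_{\mathbf g}(v)$ is uniform on $S$ because of $g_0$.

If $v\ne v'$, we may assume that $v_i=1$ and $v'_i=0$ for some $i$. Given all entries of $\mathbf g$ except $g_i$, the element $\psi_{\mathbf g}(v')$ is fixed and $\psi_{\mathbf g}(v)$ is uniform. The two are therefore independent.

It follows that the centred random tuples $\zeta_v=\psi_{\mathbf g}(v)a^*-\bar a$ are orthogonal for the inner product $\mathbb E\langle\cdot,\cdot\rangle_\omega$. Each has squared norm $V_S$. Put $c_v=\mathbb E\langle\xi-\bar a,\zeta_v\rangle_\omega$. Expanding (4) gives

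$$\mathbb E\|\xi-\bar a\|_\omega^2-2c_u+V_S\le V_S-\varepsilon,$$

so $c_u\ge\varepsilon/2$. Bessel's inequality gives

$$\sum_vc_v^2\le V_S\,\mathbb E\|\xi-\bar a\|_\omega^2\le D^4 .$$

By sampling and Hoeffding's inequality, estimate $c_v$ within $\varepsilon/8$ for every listed $v$. Keep the vectors whose estimate is at least $\varepsilon/4$. The vector $u$ survives. Every survivor has $c_v\ge\varepsilon/8$, so there are at most $C$ survivors. ∎

**Proof of Result 3.1(b).** Take $S=G$. Let $F$ be a formula in $n$ variables with a unique satisfying assignment $u$. For $j\le n$ and $\mathbf g\in G^{j+1}$, form a word indexed by assignments $v$. Its letter is $\psi_{\mathbf g}(v_1,\dots,v_j)$ if $v$ satisfies $F$, and $e$ otherwise.

This word has a small circuit and has product $\psi_{\mathbf g}(u_1,\dots,u_j)$. At most one letter differs from $e$, so the corresponding means have $O(1)$ linear pieces.

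We maintain at most $C$ candidate prefixes of $u$. In round $j$, extend each candidate by both bits and apply Lemma A.6 with $\gamma=1/(3n)$. After $n$ rounds, test the candidates in $F$. This finds $u$ with probability at least $\frac23$.

On an arbitrary formula, stop if a pruned list or a running time exceeds its bound, and accept only a verified assignment. Valiant and Vazirani [23] give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/n)$. Repetition now places SAT in $\mathsf{RP}$. ∎

**Proof of Result 3.1(c).** Take $S=H$. We decide a closed prenex quantified Boolean formula $\Psi$ with $n$ quantifiers, which is a PSPACE-complete problem.

After round $j$, we hold at most $C$ formulas obtained by fixing the first $j$ variables. We also hold a table that gives the truth value of $\Psi$ when applied to their truth values. Initially we hold $\Psi$ itself.

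In the next round, substitute both values of the next variable. This gives formulas $F_1,\dots,F_l$ with $l\le2C$. Their unknown vector $u$ of truth values determines the values of their parents.

Each $F_i$ unfolds into a formula of depth at most $3n$ over AND and NOT, whose leaves can be evaluated in polynomial time. By Lemma A.3(ii), the word

$$g_0\,W(F_1,g_1)\cdots W(F_l,g_l),$$

padded to a power of two, has product $\psi_{\mathbf g}(u)$ and a circuit constructible in polynomial time. Apply Lemma A.6 to the list $\{0,1\}^l$ with $\gamma=1/(3n)$.

At most $C$ vectors remain, and some set of at most $C-1$ coordinates distinguishes them. Indeed, while two vectors agree on the chosen coordinates, adding a coordinate on which they differ increases the number of distinct restrictions. Keep only the formulas at the chosen coordinates. Their truth values determine $u$ within the list, so we can update the table, whose size stays bounded.

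After $n$ rounds no quantifiers remain. We evaluate the remaining formulas and apply the table. The answer is correct with probability at least $\frac23$. ∎

**Remark A.7.** Steepness can be traded for separation. For an instance of Lemma A.5, put $\lambda=2^{-n}$, let $s(t)$ be $3t-1$ clipped to $[0,1]$, and let $c(t)=[1-3t]_++[3t-2]_+$. The means

$$\big(\lambda+(1-\lambda)c(t)\big)\,\mu(s(t))$$

are $O(1)$-Lipschitz, are distinct everywhere, and have the same endpoints as $\mu$. They are represented by heads with weights $\alpha_j(s(t))$ and positions $\lambda v_j(s(t))+(1-\lambda)c(t)v_j(0)$. These models leave the family $\mathcal C$, but both reductions apply unchanged to an algorithm with the stated error on them.

### A.7 Lower Bound for Shallow Networks

Take $S=H$. We may assume that $H$ is nontrivial.

**The model.** Partition $[0,1]$ into equal intervals $I_h$ for $h\in H$, and let $B$ be the set of interior endpoints. For $x\in[0,1]^n$, let $w_i(x)$ be the label of the interval containing $x_i$. Define

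$$\rho(x)=\Big[1-\sum_i\min\big\{1,[2-n^2\operatorname{dist}(x_i,B)]_+\big\}\Big]_+,$$

$$s(x,t)=n\min\{t,\rho(x)\},\qquad\mu(x,t)=\beta_{w(x)}(s(x,t)).$$

If some $x_i$ is within $n^{-2}$ of $B$, then $s=0$ and $\mu=a^*$. Wherever no coordinate lies in $B$, the word $w(x)$ is locally constant. Hence $\mu$ is continuous.

Let $\chi_h$ equal the indicator of $I_h$ at distance at least $n^{-2}$ from $B$, and interpolate linearly elsewhere. By (3), the model is represented by the shallow network

$$\theta^*+\sum_{i=1}^n\sum_{h\in H}\operatorname{gate}\big(\chi_h(x_i),\varphi_h(s(x,t)-i+1)\big).$$

Indeed, the indicators are exact when $\rho>0$, and all the $\varphi_h$ terms vanish when $\rho=0$.

For uniform $X$, the word $w(X)$ is uniform on $H^n$. Let $P$ be its product. We have $\mu(X,0)=a^*$, and $\mu(X,1)=Pa^*$ except with probability at most $4|H|/n$.

**The reduction.** Suppose that shallow predictors $f_n$ have average error at most $V_H-\varepsilon$ for all large $n$. Let $\xi_k$ be the projection onto $Q$ of $f_n(X,0,a_k^*+\sigma U,1)-\sigma U$. For $q\in H$, put

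$$\ell_n(q)=\mathbb E\|\xi-Pq^{-1}a^*\|_\omega^2 .$$

For large $n$, we have $\ell_n(e)\le V_H-\varepsilon/2$. By (2), the average of $\ell_n$ over $H$ is at least $V_H$. Choose $q_n$ with $\ell_n(q_n)\ge V_H$.

Given any word $u\in H^n$, draw $r_0,\dots,r_{n-1}$ independently and uniformly from $H$. Set $r_n=e$ and $w_i=r_{i-1}^{-1}u_ir_i$. The word $w$ is uniform and has product $P=r_0^{-1}u_1\cdots u_n$. Draw $X_i$ uniformly in $I_{w_i}$, using an independent offset from the left endpoint, and draw $U$. The statistic

$$\|\xi-r_0^{-1}a^*\|_\omega^2$$

lies in $[0,D^2]$ and has mean $\ell_n(u_1\cdots u_n)$.

Average $O(n)$ independent copies. By Hoeffding's inequality and a union bound, some choice of the randomness makes this average accurate within $\varepsilon/10$ for all $|H|^n$ words at once. We may also require $\|U\|\le n$ in every copy. Fix such a choice.

Each input to $f_n$ now depends on at most one letter of $u$. By Lemma A.4(i), $\mathsf{TC}^0$ circuits compute the average within a further $\varepsilon/10$. Comparing it with $V_H-\varepsilon/4$ distinguishes words with product $e$ from words with product $q_n$.

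Finally, let $F$ be any formula of logarithmic depth. Choose a polynomial $n$ at least as large as the word length in Lemma A.3(ii), and pad $W(F,q_n)$ to length $n$. Each letter depends on at most one input bit, so our circuits evaluate $F$. Hence $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, which proves Result 3.2(b). ∎
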